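# Optimal Convergence Rates of First-Order Methods for High-Accuracy ℓ⁰ Problems with a High-Dimensional Gaussian Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated proximal gradient methods for ℓ⁰ regularization approach a critical point at Nesterov's rate once the support has stopped changing. We determine the optimal rate when the search for the support is also counted, for least squares with a fixed unit target and a $d\times n$ Gaussian dictionary. Suppose $2d\le n=O(d)$, $T\to\infty$ and $T\le d^{1/4}$. The smallest residual that a randomized method can reach with $T$ gradient evaluations and $k\ge d$ nonzero coefficients is

$$\Big[(d/k)^{T/2}\;T^{-\frac12\log T}\Big]^{1+o(1)}.$$

In particular, the optimal rate at $k=d$ is faster than every polynomial and slower than every exponential. The lower bound allows arbitrary computation between evaluations. The upper bound is attained by accelerated gradient descent on a growing support, and a method that confines its support early to $d$ columns cannot attain it. For the regularized problem with weight $\lambda=e^{-\ell}/d$ and $\ell\ll T\ll\ell^2$, the optimal relative error with respect to the global minimum is $(1+o(1))\ell/T$.

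## 1 INTRODUCTION

We consider the ℓ⁰ regularization problem

$$\min_{x\in\mathbb R^n}F(x)=g(x)+\lambda\|x\|_0,\qquad g(x)=\|y-Dx\|^2,\tag{1}$$

and its constrained form, in which $g$ is minimized subject to $\|x\|_0\le k$.

Yang and Yu (2019) showed that a small step size makes the support of proximal gradient descent shrink. By projecting the momentum onto the support, they obtained the rate $O(1/T^2)$. They also examined their step size condition for an overcomplete Gaussian dictionary $D$. Their rate starts after the last change of support, and it measures the gap to the limit of the iterates. It is optimal in the sense that it equals the optimal rate for smooth convex problems.

This leaves open the optimal rate for the sparse problem itself, where a method must also choose its support. We answer this question for the Gaussian dictionary in the high-accuracy regime, where nearly $d$ or more nonzero coefficients are used.

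### 1.1 Main Results

Throughout, $y\in\mathbb R^d$ is a fixed unit vector, $D\in\mathbb R^{d\times n}$ has i.i.d. $\mathcal N(0,1)$ entries, and $\varepsilon(x)=\|y-Dx\|$.

A *first-order method with $T$ evaluations* adaptively chooses $T$ points of $\mathbb R^n$, receives $g$ and $\nabla g$ at each, and returns a vector $\hat x$. It has no other access to $D$. It may be randomized, query dense points, and perform unlimited computation in exact arithmetic.

All limits are taken as $d\to\infty$, with the other parameters depending on $d$. We write w.h.p. for "with probability tending to one".

**Assumption 1.** $n\ge2d$, $T\to\infty$, $T\le d^{1/4}$, and $\log(n/d)\le T^{o(1)}$.

The last condition is automatic when $n=O(d)$. For a sparsity level $k$, define

$$M=\max\Big\{d-k,\frac dT\Big\},\qquad h=\log\frac dM,\qquad \Psi=h\log\frac nd+\frac{h^2}2,\qquad R=\Psi+\frac T2\log_+\frac kd .\tag{2}$$

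**Theorem 1.** (Optimal convergence rate) *Suppose Assumption 1 holds and $(1-o(1))d\le k\le n$.*

*(i) Algorithm 2 uses at most $T$ evaluations and returns $\hat x$ with $\|\hat x\|_0\le k$. W.h.p., $\varepsilon(\hat x)\le e^{-(1-o(1))R}$.*

*(ii) For every first-order method with $T$ evaluations, w.h.p. either $\|\hat x\|_0>k$ or $\varepsilon(\hat x)\ge e^{-(1+o(1))R}$.*

For $n=O(d)$ this gives three regimes.

| Sparsity | Optimal $\log(1/\varepsilon)$, up to a factor $1+o(1)$ |
|---|---|
| $k=d-m$ with $d/T\le m=o(d)$ | $\frac12\log^2(d/m)$ |
| $d-d/T\le k\le d$ | $\frac12\log^2T$ |
| $k>d$ | $\frac12\log^2T+\frac T2\log(k/d)$ |

At $k=d$, every support contains an exact solution almost surely. Nevertheless, the speed of convergence depends strongly on how the support is chosen.

For problem (1), write $F^*=\min F$ and $\ell=\log\frac1{\lambda d}$. Interpolating with any $d$ columns gives $F^*\le\lambda d$.

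**Theorem 2.** (Optimal global rate for ℓ⁰ regularization) *Suppose Assumption 1 holds.*

*(i) Let $\ell=o(T)$, $\ell>0$ and $T\log(n/d)=o(\ell^2)$. Every first-order method with $T$ evaluations satisfies, w.h.p.,*

$$\frac{F(\hat x)-F^*}{F^*}\ge(1-o(1))\frac\ell T .$$

*Algorithm 2 with a suitable $k$ attains relative error $(1+o(1))\ell/T$ w.h.p.*

*(ii) Let $n=O(d)$ and $\ell\to\infty$, and fix $\eta>0$. If $\log T\le(1-\eta)\sqrt\ell$, every first-order method with $T$ evaluations has $F(\hat x)>\lambda d$ w.h.p. If $\log T\ge(1+\eta)\sqrt\ell$, Algorithm 2 with a suitable $k$ has $F(\hat x)<\lambda d$ w.h.p.*

**Theorem 3.** (Cost of early support shrinkage) *Suppose Assumption 1 holds, $n=O(d)$, $T_0\to\infty$ and $T_0\le T/3$. Suppose a first-order method with $T$ evaluations fixes, after the first $T_0$ of them, a set of at most $d$ indices that contains the support of its output. Then, w.h.p.,*

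$$g(\hat x)\ge T^{-2}\,e^{-(1+o(1))\log^2T_0}.$$

Theorem 3 applies to every support-shrinking method started from a $d$-sparse point that was computed with $T_0$ evaluations. Such a method improves on the optimal $T_0$-evaluation rate by at most Nesterov's factor $T^2$. A method with growing support reaches $g(\hat x)=e^{-(1+o(1))\log^2T}$.

### 1.2 Related Work

Hard thresholding methods are analyzed by Blumensath and Davies (2008) and Lu (2014). Accelerated versions are studied by Khanna and Kyrillidis (2018), Yang and Yu (2019), and Alcantara and Lee (2022). These results concern local solutions or assume restricted conditioning. Worst-case hardness under complexity assumptions goes back to Natarajan (1995); see Lin et al. (2026) for a recent barrier.

For Gaussian dictionaries with fixed $k/d<1$, Nakanishi-Ohno et al. (2016) compute the best distortion by the replica method and evaluate greedy pursuit numerically. Our selection step is a block form of orthogonal matching pursuit (Pati et al., 1993). The use of a fresh pool of columns at each stage comes from sparse regression codes (Venkataramanan et al., 2014).

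The closest results on rates concern a fixed set of columns. For fixed $T$ and $d\to\infty$, the minimal residual Krylov method on $k$ Gaussian columns has residual of order $(d/k)^{T/2}$ for fixed $k/d>1$, and of order $T^{-1/2}$ for $k=d$ (Paquette and Trogdon, 2023; see also Pedregosa and Scieur, 2020). Theorem 1 shows that adaptive selection of columns cannot improve the first exponent, and that it improves the second rate to exactly $T^{-(1/2+o(1))\log T}$. To our knowledge, both statements are new. The latter rate has the same form as the discrepancy of the differencing method of Karmarkar and Karp (1982).

Our lower bound begins with the standard conditioning of a Gaussian matrix on adaptive queries, as used by Braverman et al. (2020) for linear regression. Charging the entropy of a solution one level at a time is in the spirit of Huang and Sellke (2022). The two main new ingredients are Lemma 3, which limits how fast the sorted coefficients of a computed solution can decay, and Lemma 5, which limits the speed of convergence once the large coefficients are visible.

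### 1.3 Notations

Logarithms are natural, and $\log_+=\max\{\log,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For an index set $A$, $D_A$ is the corresponding column submatrix and $\mathbb R^A$ is the coordinate subspace. $P_A$ and $P_V$ are the orthogonal projections onto $\mathbb R^A$ and onto a subspace $V$. A Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants.

We put $L=\log(en/M)$. Under the hypotheses of Theorem 1,

$$h\to\infty,\qquad M\ge d^{3/4},\qquad h\le L=T^{o(1)},\qquad \tfrac12h(L-1)\le\Psi\le L^2.\tag{3}$$

## 2 ALGORITHMS

### 2.1 Accelerated Gradient Descent with Support Projection

The inner routine is Nesterov's method restricted to a set $A$ of coordinates:

$$u^{(i)}=x^{(i)}+\frac{t_{i-1}-1}{t_i}\big(x^{(i)}-x^{(i-1)}\big),\qquad x^{(i+1)}=u^{(i)}-sP_A\nabla g(u^{(i)}),\qquad t_{i+1}=\frac{1+\sqrt{1+4t_i^2}}2 .\tag{4}$$

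> **Algorithm 1** Accelerated Gradient Descent with Support Projection
>
> **Input:** A point $x$, an index set $A$, a step size $s$, an iteration count $K$.
>
> 1. Set $x^{(1)}=x^{(0)}=x$, $t_0=0$, $t_1=1$.
> 2. For $i=1,\dots,K$, apply (4).
>
> **Output:** $x^{(K+1)}$.

### 2.2 Accelerated Gradient Descent with Support Growth

The idea is as follows. When the support has $d-m$ elements, adding $b$ well-chosen columns and refitting lowers $\log\varepsilon$ by about $(b/m)\log(n/m)$. A refit costs about $d/m$ accelerated steps. The support can therefore grow until $m$ is about $M$, and the total gain is $\int_M^d\log(n/m)\,dm/m=\Psi$.

Set

$$M'=\max\{d-k,\lceil dL^7/T\rceil\},\qquad K=\lceil dL^3/M'\rceil,\qquad s=\frac1{32dL},$$

$$m_0=\min\{d,\lfloor n/L^4\rfloor\},\qquad b_j=\lfloor m_j/L^2\rfloor,\qquad m_{j+1}=m_j-b_j .$$

By (3), $M'<m_0$ for large $d$. Let $J$ be the last index with $m_J\ge M'$, so that $J\le2L^3$. Let $A_0$ consist of the first $d-m_0$ indices. Among the indices above $3n/4$, choose disjoint pools $I_0,\dots,I_{J-1}$, each of size $\lfloor n/(8L^3)\rfloor$. If $k>3d/2$, set $J=0$ and $A_0=\emptyset$ instead.

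> **Algorithm 2** Accelerated Gradient Descent with Support Growth
>
> **Input:** The sparsity level $k$ and the budget $T$. Set $x_0=0$.
>
> 1. For $j=0,\dots,J-1$:
>    - Evaluate $g$ and $\nabla g$ at $x_j$, and return $x_j$ if $g(x_j)=0$. Put $z_i=-\nabla_ig(x_j)/(2\varepsilon(x_j))$ for $i\in I_j$.
>    - Let $B\subset I_j$ index the $b_j$ largest $|z_i|$, and put $z=(z_i)_{i\in B}$.
>    - Obtain $x_j'$ from $x_j$ by setting its coordinates in $B$ to $\varepsilon(x_j)z/(m_j+\|z\|^2)$.
>    - Let $x_{j+1}$ be the output of Algorithm 1 on $(x_j',A_j,s,K)$, and put $A_{j+1}=A_j\cup B$.
> 2. If $k>d$, enlarge $A_J$ to a set $S$ of size $k$ by adding the smallest unused indices. Starting from $x_J$, spend the remaining evaluations on the conjugate gradient method for $g$ over $\mathbb R^S$.
>
> **Output:** The last iterate $\hat x$.

The output has at most $k$ nonzero entries. Step 1 uses at most $J(K+1)\le2T/L+4L^3=o(T)$ evaluations.

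## 3 PROOFS

### 3.1 Standard Tools

**Lemma A.** (Gaussian tail bounds) *Let $t>0$.*

*(a) (Theorem II.13 in Davidson and Szarek (2001)) For a $p\times q$ Gaussian matrix with $p\ge q$, each of the events $\sigma_{\max}>\sqrt p+\sqrt q+t$ and $\sigma_{\min}<\sqrt p-\sqrt q-t$ has probability at most $e^{-t^2/2}$.*

*(b) (From Lemma 1 in Laurent and Massart (2000)) $\Pr[\chi^2_q\ge2q+3t]\le e^{-t}$.*

*(c) (Gaussian isoperimetry; Ledoux (2001)) The distance from a standard Gaussian vector to a fixed set of Gaussian measure at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$.*

**Lemma B.** (Propositions A.3 and A.5 in Halko et al. (2011)) *Let $G$ be a $p\times q$ Gaussian matrix. If $p\ge q\ge2$ and $\delta>0$, then*

$$\Pr\Big[\sigma_{\min}(G)\le\delta\,\frac{p-q+1}{e\sqrt p}\Big]\le\delta^{p-q+1}.$$

*If $p\ge q+2$, then $\mathbb E\operatorname{tr}(G^\top G)^{-1}=q/(p-q-1)$.*

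**Lemma C.** (From Lemma 2.2 in Dasgupta and Gupta (2003)) *For a fixed index set $H$ of size $d-\mu$, where $1\le\mu<d$, and for $0<\delta\le1$,*

$$\Pr\Big[\operatorname{dist}(y,\operatorname{range}D_H)\le\delta\sqrt{\mu/(ed)}\Big]\le\delta^\mu .$$

A *threshold set* of a subspace $V\subseteq\mathbb R^n$ is a set $\{i:|v_i|\ge1\}$ with $v\in V$.

**Lemma D.** *If $\dim V+1\le r\le n$, then $V$ has at most $(en/r)^{2r}$ threshold sets.*

*Proof.* The sets $\{i:v_i\ge1\}$ are traces of halfspaces on $n$ points in dimension $\dim V$, so their VC dimension is at most $r$. By Sauer's lemma (Sauer, 1972), there are at most $(en/r)^r$ of them. Each threshold set is a union of two such sets. ∎

### 3.2 Convergence of Algorithm 2

**Lemma 1.** (Progress during support growth) *Assume the hypotheses of Theorem 1 and $k\le3d/2$. Then $\varepsilon(x_J)\le e^{-(1-o(1))\Psi}$ w.h.p. Moreover, there is a $d\times(|A_J|-J)$ Gaussian matrix $G_J$, independent of the columns outside $A_0$ and the pools, such that w.h.p. $D_{A_J}D_{A_J}^\top-G_JG_J^\top$ is positive semidefinite of rank at most $J$.*

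*Proof of Lemma 1.* Put $W_j=D_{A_j}D_{A_j}^\top$. Let $\mathcal G_j$ be generated by the columns in $A_0\cup I_0\cup\dots\cup I_{j-1}$ and by the auxiliary vectors, introduced below, of the stages before $j$. Then $x_j$ and $W_j$ are $\mathcal G_j$-measurable, and $D_{I_j}$ is independent of $\mathcal G_j$.

*The selected columns.* Let $u=(y-Dx_j)/\varepsilon(x_j)$. Given $\mathcal G_j$, the numbers $z_i=\langle D_i,u\rangle$, $i\in I_j$, are i.i.d. standard normal. Given these numbers as well,

$$D_B=uz^\top+\Xi,$$

where the columns of $\Xi$ are i.i.d. $\mathcal N(0,I-uu^\top)$.

Put $\zeta_j^2=2\log(n/(m_jL^3))$, which lies in $[2\log L,2L]$. The expected number of $i\in I_j$ with $|z_i|\ge\zeta_j$ is at least

$$c|I_j|e^{-\zeta_j^2/2}/\zeta_j\ge c'm_j/\sqrt L\ge2b_j .$$

Since $b_j\ge d^{3/4}$, Chernoff's bound shows that w.h.p., at every stage,

$$\|z\|^2\ge b_j\zeta_j^2.\tag{5}$$

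*Comparison with a Gaussian matrix.* Draw an independent standard Gaussian vector $z'\in\mathbb R^{b_j-1}$. If $\|z'\|\le\|z\|$, choose an orthogonal matrix $O$, depending only on $(z,z')$, such that the first $b_j-1$ entries of $O^\top z$ equal $z'$. Otherwise take $O=I$.

Let $G^{(j)}$ be the sum of $uz'^\top$ and the first $b_j-1$ columns of $\Xi O$. By rotation invariance, $G^{(j)}$ is a Gaussian matrix independent of $\mathcal G_j$. When $\|z'\|\le\|z\|$, it consists of all but one of the columns of $D_BO$. By (5) and Lemma A(b), this happens at every stage w.h.p.

Thus $G_j=[D_{A_0},G^{(0)},\dots,G^{(j-1)}]$ is a $d\times(d-m_j-j)$ Gaussian matrix. W.h.p., for all $j\le J$, the matrix $W_j-G_jG_j^\top$ is positive semidefinite of rank at most $j$. This proves the second assertion.

*The refit.* Algorithm 1 multiplies the residual vector by $p(W_j)$, where $p$ is a polynomial. Specifically, $p(\sigma)$ is the output of (4) on the scalar function $\xi\mapsto\sigma\xi^2$, started at $1$. For $0\le\sigma\le1/(2s)$, the standard Lyapunov inequality (Lemma 4.1 and the proof of Theorem 4.4 in Beck and Teboulle (2009)) reads

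$$2s\,t_i^2\sigma(\xi^{(i+1)})^2+\big(t_i\xi^{(i+1)}-(t_i-1)\xi^{(i)}\big)^2\le1 .$$

The second term gives $|\xi^{(i+1)}|\le1$ by induction. Using also the first term and $t_K\ge K/2$, we obtain

$$p(\sigma)^2\le\min\{1,\,64dL/(K^2\sigma)\}.$$

Lemma A(a), with a union bound over all sets of $d$ columns, shows that w.h.p. $\|W_j\|\le16dL=1/(2s)$ for all $j$. By Lemma B and Markov's inequality, $\operatorname{tr}(G_j^\top G_j)^{-1}\le L^4d/m_j$ for all $j<J$, except with probability $O(1/L)$. Since $W_j\succeq G_jG_j^\top$, w.h.p. for all $j<J$,

$$\|p(W_j)\|\le1,\qquad \operatorname{tr}p(W_j)^2\le m_j+j+\frac{64d^2L^5}{K^2m_j}\le\Big(1+\frac CL\Big)m_j .\tag{6}$$

*Contraction.* Put $q=\|z\|^2/m_j$. The residual before the refit is

$$y-Dx_j'=\varepsilon(x_j)\,\frac{m_ju-\Xi z}{m_j+\|z\|^2}.$$

Condition on $\mathcal G_j$ and $(z_i)_{i\in I_j}$. If (6) holds at stage $j$, the conditional expectation of $g(x_{j+1})$ is at most

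$$\frac{1+(1+C/L)q}{(1+q)^2}\,g(x_j)\le(1+q)^{-(1-C/L)}g(x_j).$$

Here we used $q/(1+q)\le\log(1+q)$. Under (5), $q\ge q_j:=b_j\zeta_j^2/m_j$. Let $\mathcal E$ be the event that (5) and (6) hold at all stages. Iterating gives

$$\mathbb E[g(x_J)\mathbf 1_{\mathcal E}]\le\prod_{j<J}(1+q_j)^{-(1-C/L)}.\tag{7}$$

We have $q_j\le2/L$ and $b_j/m_j=(1-o(1))\log(m_j/m_{j+1})$, uniformly in $j$. Therefore

$$\sum_{j<J}\log(1+q_j)\ge(2-o(1))\int_{m_J}^{m_0}\Big(\log\frac nt-4\log L\Big)\frac{dt}t\ge(2-o(1))\int_{m_J}^{d}\Big(\log\frac nt-5\log L\Big)\frac{dt}t .$$

The second inequality holds because, if $m_0<d$, the last integrand is nonpositive on $[m_0,d]$.

Finally, $M'\le m_J\le2M'$ and $L=T^{o(1)}$ imply $\log(d/m_J)=(1-o(1))h$. By (3), the last integral is $(1-o(1))\Psi$. Markov's inequality applied to (7) completes the proof. ∎

*Proof of Theorem 1(i).* For $k\le d$, the claim is Lemma 1. Let $k>d$. If $k>3d/2$, then $\Psi=o(R)$. In all cases, it therefore suffices to show that step 2 multiplies the residual by at most

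$$\exp\big(-(1-o(1))\tfrac T2\log(k/d)+O(1)\big).$$

W.h.p., $W=D_SD_S^\top$ is the sum of $GG^\top$ and a positive semidefinite matrix of rank at most $J$, where $G$ is a $d\times(k-J)$ Gaussian matrix. This follows from Lemma 1, and it is immediate when $k>3d/2$. Put

$$\sigma_\pm=\sqrt{k-J}\pm(\sqrt d+d^{1/4}).$$

If $\sigma_-\le0$, then $T\log(k/d)=O(1)$, and it suffices that conjugate gradients do not increase $g$.

Otherwise, by Lemma A(a), w.h.p. all eigenvalues of $W$ are at least $\sigma_-^2$, and at most $J$ of them exceed $\sigma_+^2$. Step 2 minimizes $\|p(W)(y-Dx_J)\|$ over polynomials with $p(0)=1$ and degree at most $T'=(1-o(1))T$. Take the normalized Chebyshev polynomial of degree $T'-J$ for $[\sigma_-^2,\sigma_+^2]$. Multiply it by $1-\sigma/\sigma_i$ for each eigenvalue $\sigma_i>\sigma_+^2$. On the spectrum of $W$, the product has absolute value at most

$$2\Big(\frac{\sigma_+-\sigma_-}{\sigma_++\sigma_-}\Big)^{T'-J}=2\Big(\frac{\sqrt d+d^{1/4}}{\sqrt{k-J}}\Big)^{T'-J}.$$

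Since $T\le d^{1/4}$ and $J=o(T)$, this is the required factor. ∎

### 3.3 Lower Bound for All First-Order Methods

We condition on the method's random seed. All estimates below are uniform over deterministic methods.

Treat the output as an additional query, and put $\tau=T+1$. Orthonormalize the queries to obtain $v_1,\dots,v_\tau$. Whenever a query lies in the span of the earlier $v_j$, add a new direction by a fixed rule. Define

$$V_t=\operatorname{span}(v_1,\dots,v_t),\qquad U_t=\operatorname{span}(y,Dv_1,\dots,Dv_t).$$

Put $u_0=y$ and write $P_{U_{t-1}^\perp}Dv_t=\beta_tu_t$, where $\beta_t\ge0$ and $\|u_t\|=1$. Then $\hat x\in V_\tau$.

For $x=\sum_j\alpha_jv_j\in V_\tau$, define its *remainder at time $t$* by

$$w_t=P_{V_t^\perp}x=\sum_{j>t}\alpha_jv_j .$$

Let $\gamma_t$ be the sum of $P_{V_t^\perp}D^\top u_t$ and an independent standard Gaussian vector in $V_t$. Let $\mathcal F_t$ be generated by $D^\top y$ and by $Dv_j$, $D^\top u_j$, $\gamma_j$ for $1\le j\le t$.

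**Lemma 2.** (The unexplored part of the dictionary)

*(i) The vector $v_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, we have $\beta_t^2\sim\chi^2_{d-t}$ and $\gamma_t\sim\mathcal N(0,I_n)$.*

*(ii) For each $t$ there is a $(d-t-1)\times n$ Gaussian matrix $G$, independent of $\mathcal F_t$, such that $\|Gw_t\|\le\varepsilon(x)$ for all $x\in V_\tau$.*

*Proof of Lemma 2.* If $v\in V_t$, then $Dv-y\in U_t$, so $g(v)$ and $\nabla g(v)$ are determined by $\mathcal F_t$. This gives the measurability claim.

Each of $Dv_t$ and $D^\top u_t$ is a linear measurement of $D$ chosen as a function of the preceding measurements. Orthogonal components of a Gaussian matrix are independent. By induction, given $\mathcal F_t$, the block $P_{U_t^\perp}DP_{V_t^\perp}$ is therefore a standard Gaussian map from $V_t^\perp$ to $U_t^\perp$. Revealing first its action on $v_{t+1}$, and then its row in the direction $u_{t+1}$, gives (i).

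For (ii), extend this block to $V_t$ by independent Gaussian entries. Since $U_t$ contains $y$ and $DV_t$, we have $Gw_t=P_{U_t^\perp}(Dx-y)$. ∎

Let $\theta_a(x)$ be the $(a+1)$-st largest of the numbers $|x_i|$. Define

$$\phi_0(x)=1,\qquad \phi_a(x)=(d-a)\theta_a(x)+\varepsilon(x)\quad(1\le a<d).$$

The next lemma compares these quantities at two nearby ranks. Its main cost is the entropy of the $b$ indices between the two ranks. The larger coefficients cost little, because their positions are nearly determined by a threshold set of a known subspace.

**Lemma 3.** (No large gaps between coefficients) *Let $0\le a<a'<d$, $\mu=d-a'$ and $b=a'-a\le\mu$. Let $r$ be an integer with $\tau+1\le r\le\mu/6$, and with $r\le a$ if $a>0$. Put*

$$\nu=\max\{\mu,k-a'\},\qquad L_\mu=\log\frac{en}\mu,\qquad \Lambda=b\log\frac{en}b+5r\log\frac{en}r .$$

*With probability at least $1-2e^{-\mu}$, every $x\in V_\tau$ with $\|x\|_0\le k$ satisfies*

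$$\phi_a(x)\le C\,\frac\nu\mu\sqrt{\frac{\mu L_\mu}r}\,\exp\Big(\frac\Lambda{\mu-3r}\Big)\,\phi_{a'}(x).\tag{8}$$

*Proof of Lemma 3.* Let $A\subset H$ index the $a$ and the $a'$ largest entries of $x$ in magnitude, and put $\theta'=\theta_{a'}(x)$. Outside $H$, the vector $x$ has at most $\nu$ nonzero entries, each of magnitude at most $\theta'$.

*The case $a=0$.* Here $\mu\ge d/2$. Apply Lemma C with $\delta=e^{-1-\Lambda/\mu}$ to every set of size $a'$. Apply Lemma A(a) with $t=2\sqrt{\nu L_\mu}$ to every set of $\nu$ columns. Except with probability $2e^{-\mu}$,

$$c\,e^{-\Lambda/\mu}\le\|y-DP_Hx\|\le\varepsilon(x)+6\nu\sqrt{L_\mu}\,\theta' .$$

This gives (8).

Now let $a>0$ and $\theta=\theta_a(x)$. Since $d-a\le2\mu$, inequality (8) is immediate if $\theta\le3\theta'$. Assume $\theta>3\theta'$.

*Choosing a time.* Call an entry large if its magnitude is at least $\theta/3$. The vector $w_0=x$ has at least $r$ large entries, and $w_\tau=0$. Choose $t$ such that $w_t$ has at least $r$ large entries and $w_{t+1}$ has fewer than $r$. Let $Q$ index $r$ large entries of $w_t$.

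The set

$$\hat A=\{i:|(x-w_{t+1})_i|\ge2\theta/3\}$$

is a threshold set of $V_{t+1}$. At any index where $w_{t+1}$ is not large,

$$i\in A\ \Longrightarrow\ i\in\hat A\ \Longrightarrow\ |x_i|>\theta/3\ \Longrightarrow\ i\in H .$$

Hence $H$ differs from $\hat A$ in at most $b+r$ indices.

Call $(t,H,Q)$ admissible if $0\le t<\tau$, $|H|=a'$, $|Q|=r$, and $H$ differs from some threshold set of $V_{t+1}$ in at most $b+r$ indices. For each $t$, the family of admissible triples is $\mathcal F_t$-measurable. By Lemma D, their total number is at most

$$\tau\,(en/r)^{2r}\,(en/b)^b(en/r)^r\,(en/r)^r\le e^\Lambda .$$

*A fixed admissible triple.* Condition on $\mathcal F_t$ and take $G$ from Lemma 2(ii). The subspace

$$W=\mathbb R^{H\setminus Q}+P_{(H\cup Q)^c}V_t$$

has dimension at most $a'+t$ and is orthogonal to $\mathbb R^Q$. The orthogonal complement of $GW$ has dimension at least $\mu-2t-1\ge\mu-2r$. Choose a matrix $\Pi$ with $\mu-2r$ orthonormal rows in this complement, as a function of $GP_W$.

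The matrices $GP_W$ and $GP_{W^\perp}$ are independent. Therefore $\Pi G$ has the law of $G'P_{W^\perp}$, where $G'$ is a $(\mu-2r)\times n$ Gaussian matrix. In particular, $(\Pi G)_Q$ is Gaussian.

Apply Lemma B with $\delta=\exp(-(\Lambda+\mu)/(\mu-3r))$, and take a union bound. Except with probability $e^{-\mu}$, all admissible triples satisfy

$$\sigma_{\min}\big((\Pi G)_Q\big)\ge\frac{\sqrt\mu}{2e^3}\exp\Big(-\frac\Lambda{\mu-3r}\Big).\tag{9}$$

Next, $\Lambda\le6\mu L_\mu$, and there are at most $e^{\nu L_\mu}$ index sets $I$ of size $\nu$. Apply Lemma A(a), with deviation $4\sqrt{\nu L_\mu}$, to $G'$ restricted to $P_{W^\perp}\mathbb R^I$. Except with probability $e^{-\mu}$, all admissible triples and all such $I$ satisfy

$$\|(\Pi G)_I\|\le6\sqrt{\nu L_\mu}.\tag{10}$$

*Conclusion.* Since $x-w_t\in V_t$,

$$w_t-P_Qw_t-P_{(H\cup Q)^c}x\in W .$$

Multiply by $\Pi G$, and use Lemma 2(ii), (9) and (10). This gives

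$$\frac{\sqrt\mu}{2e^3}\exp\Big(-\frac\Lambda{\mu-3r}\Big)\frac{\sqrt r\,\theta}3\le\|\Pi GP_Qw_t\|\le\varepsilon(x)+6\nu\sqrt{L_\mu}\,\theta' .$$

Rearranging proves (8). ∎

We next bound the progress made by a single evaluation. If $w_{t-1}\ne0$, define a unit vector $c_t\in\mathbb R^\tau$ and a vector $Z_t\in\mathbb R^n$ by

$$c_{t,j}=\frac{\alpha_j\mathbf 1_{\{j\ge t\}}}{\|w_{t-1}\|},\qquad Z_t=\sum_{j\ge t}c_{t,j}\gamma_j .$$

**Lemma 4.** (Progress of one evaluation) *Under Assumption 1, the following holds w.h.p. For every $x\in V_\tau$, every $t\ge1$ with $\sqrt d\,\|w_{t-1}\|>T\varepsilon(x)$, and every subspace $E$ containing $w_t$,*

$$\|w_{t-1}\|\le\Big(1+\frac CT\Big)\frac{\|P_EZ_t\|+Cd^{1/4}}{\sqrt d}\,\|w_t\|.\tag{11}$$

*Proof of Lemma 4.* By Lemma 2(i), $\sum_j\|P_{V_j}\gamma_j\|^2$ is stochastically dominated by $\chi^2_{\tau^2}$. Lemma A therefore gives, w.h.p.,

$$\min_j\beta_j\ge\sqrt d-Cd^{1/4},\qquad \sum_j\|P_{V_j}\gamma_j\|^2\le C\sqrt d .$$

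For $j\ge t$, the vector $u_j$ is orthogonal to $y$ and to $DV_{j-1}$. Hence

$$\langle u_j,Dx-y\rangle=\beta_j\alpha_j+\langle\gamma_j,w_j\rangle=\beta_j\alpha_j+\langle\gamma_j,w_t\rangle-\langle P_{V_j}\gamma_j,w_t\rangle .$$

Multiply by $c_{t,j}$ and sum over $j\ge t$. The $u_j$ are orthonormal, so the Cauchy–Schwarz inequality gives

$$(\sqrt d-Cd^{1/4})\|w_{t-1}\|\le\varepsilon(x)+\big(\|P_EZ_t\|+Cd^{1/4}\big)\|w_t\| .$$

Now use $\varepsilon(x)<\sqrt d\,\|w_{t-1}\|/T$ and $d^{-1/4}\le1/T$. ∎

For a support of size $k$ fixed in advance, $\|P_EZ_t\|$ is about $\sqrt k$, which corresponds to the conjugate gradient rate. An adaptively chosen support can make it larger. The next lemma shows that this is possible at only a few scales of $\|w_t\|$.

**Lemma 5.** (Convergence after the large coefficients are visible) *Suppose Assumption 1 holds and $d\le k\le n$. Put $m=\lceil d/T\rceil$. W.h.p., every $x\in V_\tau$ with $\|x\|_0\le k$ satisfies*

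$$\phi_{d-m}(x)\le\varepsilon(x)\exp\Big((1+o(1))\frac T2\log\frac kd+o(\Psi)\Big).\tag{12}$$

*Proof of Lemma 5.* Put $b=k-d+2m$, so that $d^{3/4}\le b\le k$.

*Uniform estimates.* Consider a time $t_0\ge1$, a threshold set $\hat A$ of $V_{t_0}$, and a set $B$ disjoint from $\hat A$ with $|B|\le b$. For each $t_0$, the family of these choices is $\mathcal F_{t_0-1}$-measurable. Since $\log n=O(d^{1/4})$, Lemma D gives $e^{O(\sqrt d)}$ pairs $(t_0,\hat A)$ and $e^{O(bL)}$ triples $(t_0,\hat A,B)$.

Put $Y_j=P_{(\hat A\cup B)^c}V_j$. Let $\Gamma$ and $\Xi$ have rows $\gamma_j$ and $P_{Y_j}\gamma_j$, respectively, for $t_0\le j\le\tau$. Given $\mathcal F_{t_0-1}$, the matrix $\Gamma$ is Gaussian. Also $Y_j$ is $\mathcal F_{j-1}$-measurable, so $\|\Xi\|_F^2$ is stochastically dominated by $\chi^2_{\tau^2}$.

W.h.p., for all these choices,

$$\|\Gamma_{\hat A}\|\le|\hat A|^{1/2}+Cd^{1/4},\qquad \|\Xi\|_F^2\le CbL,\tag{13}$$

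and there is a decomposition

$$\Gamma_B=\Gamma'+\Gamma'',\qquad \|\Gamma'\|\le|B|^{1/2}+\sqrt\tau+2,\qquad \|\Gamma''\|_F^2\le CbL.\tag{14}$$

The first bound in (13) is Lemma A(a) with a union bound over pairs. The second is Lemma A(b) with a union bound over triples. For (14), the matrices of norm at most $|B|^{1/2}+\sqrt\tau+2$ have Gaussian measure at least $1/2$. Apply Lemma A(c) to this set, with a union bound over triples.

*Choosing the sets.* Fix $x$, and put $S=\operatorname{supp}(x)$ and $\theta=\theta_{d-m}(x)$. We may assume $\theta>0$. Let $t_0\ge1$ be the first time at which fewer than $m$ entries of $w_{t_0}$ have magnitude at least $\theta/2$. Then

$$\|w_{t_0-1}\|\ge\sqrt m\,\theta/2.\tag{15}$$

Take $\hat A=\{i:|(x-w_{t_0})_i|\ge\theta/2\}$ and $B=S\setminus\hat A$. Outside fewer than $m$ exceptional indices, $\hat A$ contains the positions of the $d-m$ largest entries of $x$ and is contained in $S$. Thus

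$$|B|\le b,\qquad |\hat A|+|B|\le k+m .$$

Let $t_1\ge t_0-1$ be the first time with $\sqrt d\,\|w_{t_1}\|\le T\varepsilon(x)$. For $t_0\le t\le t_1$, Lemma 4 applies with

$$E=\mathbb R^{\hat A}\oplus\mathbb R^B\oplus Y_t .$$

In particular $w_t\ne0$, and we can define $\Delta_t=\log(\|w_{t-1}\|/\|w_t\|)\ge0$.

Regard $c_t$ as indexed by $j\ge t_0$, and put $e_t=\|\Gamma''^\top c_t\|+\|\Xi^\top c_t\|$. Since $Y_t\subseteq Y_j$ for $j\ge t$, we have $P_{Y_t}Z_t=P_{Y_t}\Xi^\top c_t$. Hence (13) and (14) give

$$\|P_EZ_t\|\le\big(k+m+2\sqrt b\,e_t+e_t^2\big)^{1/2}+Cd^{1/4}.\tag{16}$$

*Ordinary times.* Put $\omega=(\log T/\log L)^{1/4}$, which tends to infinity by (3). Call $t$ exceptional if $e_t>\sqrt b/\omega$, and ordinary otherwise. Since $b/k\le\log(k/d)+O(1/T)$, inequalities (11) and (16) show that each ordinary time satisfies

$$\Delta_t\le\Big(\frac12+\frac C\omega\Big)\log\frac kd+\frac CT .\tag{17}$$

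At every time we have $e_t^2\le CbL\le CkL$, and therefore

$$\Delta_t\le\tfrac12\log(k/d)+C\log L.\tag{18}$$

*Exceptional times.* Scan the exceptional times in increasing order and divide them into groups. Start a new group whenever $\|w_{t-1}\|$ is at most half its value at the first time of the current group.

For $t\le t'$,

$$\langle c_t,c_{t'}\rangle=\|w_{t'-1}\|/\|w_{t-1}\| .$$

Consider the vectors $c_t$ at the first times of the groups. The $(i,j)$ entry of their Gram matrix lies in $[0,2^{-|i-j|}]$, so this matrix has norm at most $3$. The sum of $e_t^2$ over these first times is consequently at most

$$6\big(\|\Gamma''\|_F^2+\|\Xi\|_F^2\big)\le CbL .$$

Each term exceeds $b/\omega^2$, so there are at most $C\omega^2L$ groups.

Within a group, the $\Delta_t$ other than the last sum to at most $\log2$, and the last is bounded by (18). Together with (17), this gives

$$\sum_{t=t_0}^{t_1}\Delta_t\le(1+o(1))\frac T2\log\frac kd+C\omega^2L\log L .$$

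Here $h=\log T$, so $\omega^2L\log L=o(\Psi)$ by (3). Finally, (15) and the definition of $t_1$ give

$$\phi_{d-m}(x)\le2\sqrt m\,\|w_{t_0-1}\|+\varepsilon(x)\le3T\varepsilon(x)\exp\Big(\sum_{t=t_0}^{t_1}\Delta_t\Big).$$

Since $\log(3T)=o(\Psi)$, this proves (12). ∎

*Proof of Theorem 1(ii).* Fix $0<\eta<1/10$. Put $\mu_j=\max\{\lceil M\rceil,\lceil de^{-\eta j}\rceil\}$, and let $J_\eta\le h/\eta+1$ be the first index with $\mu_{J_\eta}=\lceil M\rceil$. For $1\le j\le J_\eta$, apply Lemma 3 with

$$a=d-\mu_{j-1},\qquad a'=d-\mu_j,\qquad r=\lceil\eta^2\mu_j\rceil .$$

Since $M\ge d^{3/4}$, its hypotheses hold for large $d$, and $b\le(\eta+\eta^2)\mu_j$. The total failure probability is at most $2J_\eta e^{-M}=o(1)$.

The logarithm of the factor in (8) is at most

$$(\eta+C\eta^2)\Big(\log\frac nd+\eta j\Big)+C_\eta+\log\Big(1+\frac{\max\{k-d,0\}}M\Big),$$

where $C_\eta$ depends only on $\eta$. Sum this over $j$. The first terms contribute at most $(1+C\eta+o(1))\Psi$, and the second terms contribute $O_\eta(h)=o(\Psi)$.

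The third terms vanish unless $k>d$. In that case $M=d/T$, and

$$\log\big(1+T(k/d-1)\big)\le\log\frac kd+\log\Big(1+T\log\frac kd\Big)\le\frac{2R}T+\log(1+2R).$$

Since $h=\log T\le\sqrt{2R}$, these terms sum to $o(R)$. Letting $\eta\to0$ slowly, we conclude that w.h.p. every $k$-sparse $x\in V_\tau$ satisfies

$$\phi_{d-\lceil M\rceil}(x)\ge e^{-\Psi-o(R)}.\tag{19}$$

If $M=d-k$, the left side equals $\varepsilon(x)$, and we are done. Otherwise $M=d/T$. Combine (19) with Lemma 5, applied at sparsity level $\max\{k,d\}$, for which $\Psi$ and $R$ are unchanged. ∎

### 3.4 Consequences for ℓ⁰ Regularization and Support Shrinkage

*Proof of Theorem 2.* (i) The hypotheses give $\ell\to\infty$, $T=o(\ell^2)$ and $\log(en/d)=\ell^{o(1)}$.

We first locate $F^*$. Apply Lemma C with $\mu=\lceil8d\log(en/d)/\ell\rceil$ and $\delta=e^{-\ell/4}$ to all supports of size $d-\mu$. There are at most $(en/d)^d$ of them. W.h.p., every $(d-\mu)$-sparse $x$ therefore has

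$$g(x)\ge e^{-\ell/2}\mu/(ed)>e^{-\ell}=\lambda d .$$

It follows that

$$\lambda d\ge F^*\ge\lambda(d-\mu+1)\ge\lambda d\,\big(1-o(\ell/T)\big).\tag{20}$$

Fix $0<\eta<1$ and put $k_\pm=\lfloor d(1+(1\pm\eta)\ell/T)\rfloor$. At these sparsity levels, $\Psi=T^{o(1)}=o(\ell)$, so $2R=(1\pm\eta+o(1))\ell$.

If $F(\hat x)\le\lambda d(1+(1-\eta)\ell/T)$, then $\|\hat x\|_0\le k_-$ and $g(\hat x)\le2e^{-\ell}$. By Theorem 1(ii), this has probability $o(1)$.

Conversely, Algorithm 2 with $k=k_+$ satisfies, w.h.p.,

$$F(\hat x)\le e^{-(1+\eta/2)\ell}+\lambda k_+\le\lambda d\,\big(1+(1+2\eta)\ell/T\big).$$

Combine these two bounds with (20), and let $\eta\to0$ slowly.

(ii) If $F(\hat x)\le\lambda d$, then $\|\hat x\|_0\le d$ and $g(\hat x)\le e^{-\ell}$. At $k=d$ we have $2R=(1+o(1))\log^2T$, so Theorem 1(ii) gives the first claim.

For the second claim, take $k=d-\lceil d/T\rceil$. By Theorem 1(i), w.h.p.

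$$g(\hat x)\le e^{-(1-o(1))\log^2T}<e^{-\ell}/T=\lambda d/T .$$

Hence $F(\hat x)<\lambda d$. ∎

*Proof of Theorem 3.* Let $S$ be the fixed set, which is $\mathcal F_{T_0}$-measurable. Let $\Gamma$ have rows $\gamma_j$ for $j>T_0$, and put $Y_j=P_{S^c}V_j$. By Lemmas 2 and A, w.h.p.

$$\|\Gamma_S\|\le\sqrt d+Cd^{1/4},\qquad \sum_{j>T_0}\|P_{Y_j}\gamma_j\|^2\le C\sqrt d .$$

Apply Lemma 4 to $x=\hat x$ with $E=\mathbb R^S\oplus Y_t$. For $t>T_0$, the two bounds above give $\|P_EZ_t\|\le\sqrt d+Cd^{1/4}$. Therefore

$$\|w_{t-1}\|\le\max\big\{T\varepsilon(\hat x)/\sqrt d,\ (1+C/T)\|w_t\|\big\}.$$

Backward induction from $w_\tau=0$ gives $\sqrt d\,\|w_{T_0}\|\le CT\varepsilon(\hat x)$.

The vector $x'=\hat x-P_Sw_{T_0}$ belongs to $P_SV_{T_0}$. Since $\|D\|=O(\sqrt d)$ w.h.p., it satisfies $\varepsilon(x')\le O(T)\,\varepsilon(\hat x)$.

The subspace $P_SV_{T_0}$ is known after $T_0$ evaluations, and the quadratic $g$ can be minimized over it with $T_0+1$ more. This defines a first-order method with $2T_0+1$ evaluations and a $d$-sparse output whose residual is at most $\varepsilon(x')$. Theorem 1(ii) gives $g(x')\ge e^{-(1+o(1))\log^2T_0}$ w.h.p., and the claim follows. ∎

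## 4 CONCLUSION

Under Assumption 1, we have determined the optimal first-order convergence exponent on a Gaussian dictionary at every sparsity level $k\ge(1-o(1))d$. Acceleration on a restricted support suffices to attain it, provided that the support is allowed to grow.

The lower bounds count evaluations and do not assert hardness for algorithms that read $D$ directly. Some restriction on $T$ is necessary, since $d+1$ evaluations suffice to solve a square system exactly. We have not determined the rate for $d^{1/4}<T\le d$, or for non-Gaussian dictionaries.
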